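\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,physics,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\Ec}{\mathbb E_c}
\newcommand{\Ex}{\mathbb E_x}

\title{The quantum capacity of the swap private channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The swap private bit $\gamma_d$, with a $d$-dimensional shield on each side, is the original example of a state with perfect key and little distillable entanglement. Wu and Wang showed that the channel $\mc N_d$ with Choi state $\gamma_d$ has quantum capacity $1/d$ if the Spin Alignment Conjecture holds. We prove this formula unconditionally for every $d\ge2$, and deduce that the one-way distillable entanglement of $\gamma_d$ is exactly $1/d$. For $d\ge3$ we prove a stronger additivity theorem: $\mc Q(\mc N_d\otimes\mc M)=1/d+\mc Q(\mc M)$ whenever $\mc M$ is a partially coherent direct sum of PPT channels. This class contains all PPT, dephasing and platypus channels and is closed under tensor products. In particular, for $d\geq 3$ no PPT channel amplifies $\mc N_d$, although a zero-capacity erasure channel raises the rate from $1/d$ to more than $1/2$. The proof rests on a new lower bound for the conditional mutual information of a measured system. We do not prove the Spin Alignment Conjecture in general.
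\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Background and Motivation}
The quantum capacity of a channel is the regularization of its coherent information~\cite{Devetak}. To evaluate it, one has to control inputs that are entangled across arbitrarily many channel uses. This can be done for degradable channels~\cite{DS} and, as shown recently, at low noise~\cite{low1,low2}. Channels that carry much more private than quantum information are a harder case, because privacy is itself a source of non-additivity~\cite{SY}.

The basic example comes from the private bit of Horodecki, Horodecki, Horodecki and Oppenheim~\cite{HHHO05,HHHO09},
\begin{equation}\label{eq:gamma}
\gamma_d=\frac1{2d^2}\Big[\big(\ketbra{00}+\ketbra{11}\big)\otimes\mb I+\big(\ketbra{00}{11}+\ketbra{11}{00}\big)\otimes\mb F\Big],
\end{equation}
where $\mb F$ swaps the two $d$-dimensional shields. This state holds one perfect key bit, while its distillable entanglement is at most $\log_2(1+1/d)$. It is the Choi state of the \emph{swap private channel} on $\mb C^2\otimes\mb C^d$,
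\begin{equation}\label{eq:channel}
\mc N_d\begin{pmatrix}X_{00}&X_{01}\\X_{10}&X_{11}\end{pmatrix}
=\frac1d\begin{pmatrix}\tr(X_{00})\,\mb I&X_{01}^T\\X_{10}^T&\tr(X_{11})\,\mb I\end{pmatrix}.
\end{equation}
Wu and Wang~\cite{WW} showed that $\mc N_d$ has private capacity $1$ and one-shot coherent information $1/d$. Together with the transposition bound~\cite{HW}, this gives
\[
1/d\le\mc Q(\mc N_d)\le\log_2(1+1/d).
\]
For large $d$ the two sides differ by a factor $\log_2e$. Wu and Wang derived equality on the left from the Spin Alignment Conjecture (SAC) of Leditzky, Leung, Siddhu, Smith and Smolin~\cite{platypus}. They also showed that $\mc N_d$ and a $50\%$ erasure channel together achieve a rate above $1/2$. Thus no subadditive upper bound that vanishes on anti-degradable channels can give the value $1/d$.

SAC asserts that certain mixtures of partly fixed spins have the least von Neumann entropy when all free spins point in the same direction. Its analogue holds for integer R\'enyi orders~\cite{AK}, and it holds for two spins~\cite{Alhejji}. Its strengthening to majorization is false for three qubits~\cite{SC}. Ahmed, Smith and Wu~\cite{ASW} use a generalized alignment principle to obtain single-letter formulas for a family that contains $\mc N_d$ and $\gamma_d$. They establish the principle for one copy and for the R\'enyi-2 entropy, and list the many-copy von Neumann case as open. Earlier, Christandl and Ferrara~\cite{CF} expressed the one-way distillable entanglement of $\gamma_d$ as a regularized locally measured relative entropy, and bounded it by $\log_2(1+1/d)$.

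\subsection{Our Contributions}
\paragraph{The exact capacity}
We evaluate both regularized quantities without any conjecture. Here $D_\to$ denotes the one-way distillable entanglement.
\begin{theorem}[See Theorem~\ref{thm:capacity} and Corollary~\ref{cor:distill}]
For every $d\ge2$,
\[
\mc Q(\mc N_d)=D_\to(\gamma_d)=\frac1d .
\]
\end{theorem}

\paragraph{A converse for capacity amplification}
The guiding question of~\cite{WW} is which assisting channels amplify a private channel, and a sufficient condition is given there. We give a necessary one. Call a channel \emph{blockwise PPT} if its Kraus operators are block diagonal and its restriction to each input block has a Choi state with positive partial transpose (PPT). Such a channel may preserve any amount of coherence between blocks, so its capacity can be arbitrarily large.
\begin{theorem}[See Theorem~\ref{thm:add}]
For $d\ge3$ and every blockwise PPT channel $\mc M$,
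\[
\mc Q(\mc N_d\otimes\mc M)=\frac1d+\mc Q(\mc M).
\]
\end{theorem}
For $d\ge3$, the two standard classes of zero-capacity channels therefore act differently on $\mc N_d$. An anti-degradable channel can multiply its capacity by more than $d/2$, whereas a PPT channel adds nothing.

\paragraph{The method}
We remove one use of $\mc N_d$ at a time. The environment receives the input shield next to a maximally mixed decoy, and the key bit decides which is which. A shield that is correlated with the other inputs can resemble the decoy more closely, and so hide the key better. We show that the same correlations cost the other channel uses at least as much. The cost is the coherent information that those uses would gain if the shield were measured first.

\subsection{Organization of This Paper}
\begin{itemize}
\item \textbf{Section~\ref{sec:prelim}} fixes notation and states the known results that we use.
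\item \textbf{Section~\ref{sec:add}} proves the additivity theorem for $d\ge3$.
\item \textbf{Section~\ref{sec:qubit}} treats the qubit shield, which needs a stronger induction hypothesis.
\item \textbf{Section~\ref{sec:app}} gives applications to amplification, distillation and spin alignment.
\end{itemize}

\section{Preliminary}\label{sec:prelim}
\textbf{Notation.}
\begin{itemize}
\item Hilbert spaces are finite dimensional. Superscripts label subsystems, and identity factors are often omitted. For operators, $\langle X,Y\rangle=\tr X^\dagger Y$.
\item For $P,Q\ge0$ of any trace, $\eta(P)=-\tr P\ln P$ and $D(P\|Q)=\tr P(\ln P-\ln Q)$.
\item $R\cong\mb C^d$ is the shield. We fix an orthonormal Hermitian basis $X_0=\mb I/\sqrt d,\,X_1,\dots,X_{d^2-1}$ of the operators on $R$.
\item $\Ec$ averages over a Haar random unit vector $c\in R$, and $\Ex$ averages over a uniform $x\in[-1,1]$.
\end{itemize}

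\subsection{Capacities of quantum channels}
For a channel $\mc M$ with complement $\mc M^c$, put $I_c(\rho,\mc M)=\eta(\mc M(\rho))-\eta(\mc M^c(\rho))$. This quantity is in nats, and it is homogeneous of degree one in $\rho\geq0$. Capacities are in bits:
\[
\mc Q^{(1)}(\mc M)=\frac1{\ln2}\max_{\tr\rho=1}I_c(\rho,\mc M),\qquad
\mc Q(\mc M)=\lim_{n\to\infty}\frac1n\mc Q^{(1)}(\mc M^{\otimes n}).
\]
The channel $\mc N_d$ has Kraus operators $d^{-1/2}(\ketbra{0j}{0i}+\ketbra{1i}{1j})$. Its complement, with output $RR'$, is
\begin{equation}\label{eq:comp}
\mc N_d^c(X)=\frac1d\big(X_{00}\otimes\mb I+\mb I\otimes X_{11}\big).
\end{equation}
The input $\frac{\mb I}2\otimes\ketbra0$ has coherent information $(\ln2)/d$~\cite{WW}.

\subsection{Blockwise PPT channels}
\begin{definition}
A channel $\mc M^{A\to B}$ with Kraus operators $M_i$ is \emph{blockwise PPT} if there are resolutions of the identity into orthogonal projections, $\{P_b\}$ on $A$ and $\{P'_b\}$ on $B$, such that $M_iP_b=P_b'M_i$ for all $i,b$, and the restriction of $\mc M$ to each subspace $P_bA$ is a PPT channel.
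\end{definition}
In the terminology of~\cite{CG}, these are the partially coherent direct sums of PPT channels. The class is closed under tensor products. It contains:
\begin{itemize}
\item all PPT channels (one block) and all generalized dephasing channels (one-dimensional blocks);
\item the platypus channels~\cite{platypus} and all $\mc N_d$ (constant channels on the blocks);
\item the private channels $\mc N_{q,d}$ of~\cite{WW} with $q\ge1/2$ (the blocks have PPT Werner states as Choi states).
\end{itemize}

Let $\Delta$ and $\Delta'$ be the pinchings by $\{P_b\}$ and $\{P'_b\}$. Then $\mc M^c\circ\Delta=\mc M^c$ and $\mc M\circ\Delta=\Delta'\circ\mc M$. Pinching does not decrease entropy, so the coherent information is maximized on block-diagonal inputs. Moreover, if $\rho^{RA}$ is block diagonal on $A$, then $(id\otimes\mc M)(\rho^{RA})$ is PPT.

\subsection{Three known results}
\begin{enumerate}
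\item[(F1)] \emph{Lieb--Thirring inequality}~\cite{LT}. For $P,Q\ge0$ and integers $n\geq1$, $\tr[(PQ)^n]\le\tr[P^nQ^n]$.
\item[(F2)] \emph{Reduction criterion}~\cite{HH}. A PPT state satisfies $\omega^{RB}\le\mb I^R\otimes\omega^B$.
\item[(F3)] \emph{Frenkel's formula}~\cite{Frenkel}, needed only for $d=2$. For $P,Q>0$,
\[
D(P\|Q)=\tr(P-Q)+\int_{-\infty}^\infty\frac{\tr[((1-t)P+tQ)_-]}{|t|(t-1)^2}\,dt,
\]
where $Z_\pm\ge0$ are the positive and negative parts of $Z$.
\end{enumerate}

\section{Additivity with blockwise PPT channels}\label{sec:add}
\begin{theorem}\label{thm:add}
Let $d\ge3$ and let $\mc M$ be blockwise PPT. Then
\[
\mc Q^{(1)}(\mc N_d\otimes\mc M)=\frac1d+\mc Q^{(1)}(\mc M),\qquad
\mc Q(\mc N_d\otimes\mc M)=\frac1d+\mc Q(\mc M).
\]
\end{theorem}
The first three subsections hold for all $d\ge2$. The restriction $d\ge3$ enters in Section~\ref{sec:compare}.

\subsection{Removing one use of the channel}
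We use two quantities. The \emph{overlap} of $P,Q\ge0$ is
\[
J(P,Q)=\eta(P)+\eta(Q)-\eta(P+Q).
\]
For numbers, $J(u,v)=u\ln(1+v/u)+v\ln(1+u/v)$.

Next, let $\ket\omega^{RKE}$ be a pure state with $K=K_0B$. Write
\[
\beta=\omega^{RE},\qquad G=\omega^K,\qquad\sigma=\omega^B,\qquad
G_c=d\bra c\omega^{RK}\ket c,\qquad\sigma_c=d\bra c\omega^{RB}\ket c .
\]
Then $\Ec G_c=G$ and $\Ec\sigma_c=\sigma$. The \emph{measurement gain} is
\begin{equation}\label{eq:gain}
\Gamma(\omega)=\Ec\big[\eta(\sigma_c)-\eta(G_c)\big]-\big[\eta(\sigma)-\eta(G)\big].
\end{equation}
It is the conditional mutual information $I(c;K_0|B)$ after the covariant measurement of $R$, so $\Gamma\ge0$.

\begin{lemma}\label{lem:remove}
Let $\mc M^{A\to B}$ be any channel, with environment $E$. Let $\rho=\sum_{y=0,1}p_y\ketbra y\otimes\rho_y^{RA}$ with states $\rho_y$. Define $\ket{\omega_y}$ by purifying $\rho_y$ with $K_0$ and applying the isometry of $\mc M$. Put $\rho_{y,c}=d\bra c\rho_y\ket c$ and
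\[
J_*=J\big(p_0\,\beta_0^{RE}\otimes\mb I^{R'},\ p_1\,\mb I^R\otimes\beta_1^{R'E}\big).
\]
Then
\begin{equation}\label{eq:remove}
I_c(\rho,\mc N_d\otimes\mc M)=\sum_yp_y\,\Ec I_c(\rho_{y,c},\mc M)+\frac{J_*}d-\sum_yp_y\Gamma(\omega_y).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:channel}, the receiver's entropy is $\ln d+\sum_y\eta(p_y\sigma_y)$. By \eqref{eq:comp}, the environment's entropy is $\ln d+\sum_y\eta(p_y\beta_y)-J_*/d$. Their difference is $J_*/d+\sum_yp_y[\eta(\sigma_y)-\eta(\beta_y)]$. Purity gives $\eta(\beta_y)=\eta(G_y)$. The state on $KE$ conditioned on $c$ is also pure, so $\eta(\sigma_{y,c})-\eta(G_{y,c})=I_c(\rho_{y,c},\mc M)$. Now use \eqref{eq:gain}.
\end{proof}

\subsection{Upper bound on the overlap}
For $\beta^{RE}=\sum_i\lambda_i\ketbra{e_i}$, put $\pi_i=\tr_R\ketbra{e_i}$ and define the \emph{self-overlap}
\begin{equation}\label{eq:O}
\mc O(\beta)=\sum_{i,j}J(\lambda_i,\lambda_j)\tr(\pi_i\pi_j)
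=\sum_{k=0}^{d^2-1}\sum_{i,j}J(\lambda_i,\lambda_j)\,|\bra{e_j}X_k\ket{e_i}|^2 .
\end{equation}
The second form follows from $\sum_kX_kZX_k=\mb I^R\otimes\tr_RZ$, and it shows that $\mc O$ is continuous. If $R$ is in a pure state, then $\mc O(\beta)=2\ln2$.

\begin{prop}\label{prop:overlap}
For every $\alpha>0$,
\[
J_*\le\tfrac12\big[\alpha^{-1}p_0\,\mc O(\beta_0)+\alpha\,p_1\,\mc O(\beta_1)\big].
\]
\end{prop}
\begin{proof}
For $P\ge0$ and $T\to\infty$,
\begin{equation}\label{eq:logdet}
\int_0^T\ln\det(\mb I+P/t)\,dt=\eta(P)+(1+\ln T)\tr P+o(1).
\end{equation}
(Integrals of shifted determinants also appear in the low-noise analysis of~\cite{low2}.) Write $P_t=P(t+P)^{-1}$. Since $t(t+P+Q)=(t+P)(\mb I-P_tQ_t)(t+Q)$, equation \eqref{eq:logdet} and (F1) give
\[
J(P,Q)=-\int_0^\infty\ln\det(\mb I-P_tQ_t)\,dt\le\int_0^\infty\sum_{n\ge1}\frac1n\tr(P_t^nQ_t^n)\,dt,
\]
with equality for numbers. For the two operators that define $J_*$,
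\[
\tr(P_t^nQ_t^n)=\tr(Z_0Z_1)\le\tfrac12\big[\alpha^{-1}\tr Z_0^2+\alpha\tr Z_1^2\big],\qquad Z_y=\tr_R\big[(p_y\beta_y)_t^n\big].
\]
Expand $Z_y$ using the eigenvectors of $\beta_y$. The scalar case then gives $\int\sum_n\frac1n\tr Z_y^2\,dt=\mc O(p_y\beta_y)=p_y\mc O(\beta_y)$.
\end{proof}

\subsection{Lower bound on the measurement gain}
It remains to bound $\mc O(\beta)-2\ln2$ by a multiple of $\Gamma(\omega)$ when $\omega^{RB}$ is PPT. Both quantities depend only on $\omega^{RK}$, and they do so continuously (use the canonical purification). Mixing $\omega^{RK}$ with the maximally mixed state preserves the PPT property of $\omega^{RB}$, and also its separability. \emph{In proving such bounds we therefore assume $\omega^{RK}>0$.}

Put $G^X=\tr_R(X\omega^{RK})$, $G^k=G^{X_k}$ and $\sigma^k=\tr_R(X_k\omega^{RB})$. Define
\begin{equation}\label{eq:C}
C_1=d-\frac1d,\qquad C_2=\frac{(d+1)(3d-2)}{d(d+2)}=3-\frac1d-\frac4{d+2}.
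\end{equation}

\begin{lemma}\label{lem:moment}
Let $\omega^{RK}$ be any positive operator, let $V_1,\dots,V_{d^2-1}\in K$, and put $V(c)=(d+1)\sum_{k\ge1}\bra cX_k\ket cV_k$. Then
\[
\Ec\langle V(c),G_cV(c)\rangle\le C_1\sum_k\langle V_k,GV_k\rangle .
\]
If $\omega^{RK}$ is PPT, then $C_1$ can be replaced by $C_2$.
\end{lemma}
\begin{proof}
The third Haar moment gives, for $k,l\ge1$,
\[
\Ec\big[\bra cX_k\ket c\bra cX_l\ket c\ketbra c\big]=\frac{\delta_{kl}\mb I+X_kX_l+X_lX_k}{d(d+1)(d+2)}.
\]
Let $\omega_{ab}=\bra a\omega^{RK}\ket b$ and $V_{ab}=\sum_k(X_k)_{ab}V_k$, so that $\sum_aV_{aa}=0$. The left side of the claim equals $\frac{d+1}{d+2}(\Sigma_0+\Sigma_1+\Sigma_2)$, where
\[
\Sigma_0=\sum_k\langle V_k,GV_k\rangle,\qquad
\Sigma_1=\sum_{a,b,e}\langle V_{eb},\omega_{ab}V_{ea}\rangle,\qquad
\Sigma_2=\sum_{a,b,e}\langle V_{ae},\omega_{ab}V_{be}\rangle .
\]
Factor $\omega_{ab}=\ell_a^\dagger\ell_b$ and set $T_{abe}=\ell_aV_{eb}$. Then
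\[
\Sigma_0=\sum\|T_{abe}\|^2,\qquad\Sigma_1=\sum\langle T_{abe},T_{bae}\rangle,\qquad
\Sigma_2=\sum_b\Big\|\sum_aT_{aba}\Big\|^2,\qquad\sum_bT_{abb}=0 .
\]
We estimate $\Sigma_2$ in two ways. First, $\sum_aT_{aba}=\sum_{a\ne b}(T_{aba}-T_{baa})$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:m1}
\Sigma_2\le(d-1)\sum_{a\ne b}\|T_{aba}-T_{baa}\|^2\le\frac{d-1}2\sum_{a,b,e}\|T_{abe}-T_{bae}\|^2=(d-1)(\Sigma_0-\Sigma_1).
\end{equation}
Second, $\sum_aT_{aba}=\sum_{a\ne b}T_{aba}+\sum_e(\delta_{be}-1/d)T_{bee}$. The squares of these coefficients sum to $d-1/d$, and no entry of $T$ occurs for two values of $b$. Hence $\Sigma_2\le(d-1/d)\Sigma_0$. Together,
\[
\Sigma_0+\Sigma_1+\Sigma_2\le2\Sigma_0+\frac{d-2}{d-1}\Sigma_2\le\frac{(d+2)(d-1)}d\Sigma_0,
\]
which gives $C_1$.

In the PPT case we may also apply \eqref{eq:m1} after the replacements $\omega_{ab}\to\omega_{ba}$ and $V_{ab}\to V_{ba}$. These exchange $\Sigma_1$ and $\Sigma_2$. Adding the two inequalities yields $\Sigma_1+\Sigma_2\le2(1-1/d)\Sigma_0$, which gives $C_2$.
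\end{proof}

For $x\in[-1,1]$, let $g_k(x)$ on $K$ and $w_k(x)$ on $B$ be the solutions of
\begin{equation}\label{eq:logder}
\tfrac{1+x}2\,Gg_k(x)+\tfrac{1-x}2\,g_k(x)G=G^k,\qquad
\tfrac{1+x}2\,\sigma w_k(x)+\tfrac{1-x}2\,w_k(x)\sigma=\sigma^k .
\end{equation}
These are the logarithmic derivatives underlying the monotone metrics of~\cite{Petz,LR}. Set $z_k(x)=g_k(x)-\mb I^{K_0}\otimes w_k(x)$. Then $z_0=0$ and $z_k(x)^\dagger=z_k(-x)$.

The next proof uses a variational formula of Kosaki's type~\cite{Kosaki}. Gao and Rouz\'e~\cite{GR} compare a single relative entropy with its Hessian; here we need such a comparison for a difference of relative entropies.

\begin{prop}\label{prop:gain}
If $\omega^{RK}>0$ and $\omega^{RB}$ is PPT, then
\begin{equation}\label{eq:gainbound}
\Gamma(\omega)\ge\Ex\,\frac{1+x}{C_1(1-x)+C_2(1+x)}\sum_k\tr\big[z_k(x)^\dagger Gz_k(x)\big].
\end{equation}
\end{prop}
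\begin{proof}
In this proof, operators on $B$ are extended to $K$ by the identity on $K_0$. Then $\Gamma=\Ec D(G_c\|\sigma_c)-D(G\|\sigma)$. For $t>0$ and an operator $U$ on $K$, define
\[
\Phi_t(U;G,\sigma)=\tr(U\sigma U^\dagger)+t^{-1}\tr[(\mb I-U)^\dagger G(\mb I-U)].
\]
Let $G\ket i=\lambda_i\ket i$ and $\sigma\ket{f_l}=\mu_l\ket{f_l}$ be eigenbases of $K$. Entrywise minimization shows that the minimizer $U_t$ has
\[
\bra iU_t\ket{f_l}=\frac{\lambda_i}{\lambda_i+t\mu_l}\braket{i}{f_l},\qquad
\min_U\Phi_t=\sum_{i,l}\frac{\lambda_i\mu_l}{\lambda_i+t\mu_l}|\braket{i}{f_l}|^2 .
\]
Hence $D(G\|\sigma)=\int_0^\infty[\frac{\tr G}{1+t}-\min_U\Phi_t]\,dt$. The same holds for $(G_c,\sigma_c)$, with an integrand that is $O((1+t)^{-2})$ uniformly in $c$. Therefore
\begin{equation}\label{eq:var}
\Gamma=\int_0^\infty\Big[\Phi_t(U_t;G,\sigma)-\Ec\min_U\Phi_t(U;G_c,\sigma_c)\Big]dt .
\end{equation}

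In the last minimum try $U=U_t+V(c)$, where $V(c)=(d+1)\sum_{k\ge1}\bra cX_k\ket cV_k$ and the $V_k$ are operators on $K$. The terms without $V$ cancel in \eqref{eq:var}. For the linear terms, use $d(d+1)\Ec[\bra cX_k\ket c\ketbra c]=X_k$. For the quadratic terms, apply Lemma~\ref{lem:moment} to $\omega^{RK}$ with the columns of $V_k$, and to the PPT operator $\mb I^{K_0}\otimes\omega^{RB}$ with the columns of $V_k^\dagger$. The integrand in \eqref{eq:var} is then at least
\[
\sum_{k\geq1}\Big[2\operatorname{Re}\langle V_k,\Lambda_k\rangle-C_1t^{-1}\tr(V_k^\dagger GV_k)-C_2\tr(V_k\sigma V_k^\dagger)\Big],
\qquad\Lambda_k=t^{-1}G^k(\mb I-U_t)-U_t\sigma^k .
\]
Maximizing over the $V_k$ gives
\begin{equation}\label{eq:res}
\Gamma\ge\sum_{k\geq1}\sum_{i,l}\int_0^\infty\frac{t\,|\bra i\Lambda_k\ket{f_l}|^2}{C_1\lambda_i+C_2t\mu_l}\,dt .
\end{equation}

For each pair $(i,l)$ substitute $t=\frac{\lambda_i}{\mu_l}\frac p{1-p}$, with $p=\frac{1+x}2\in(0,1)$. By \eqref{eq:logder},
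\[
\bra i\Lambda_k\ket{f_l}=\mu_l\bra iG^k(G+t\mu_l)^{-1}\ket{f_l}-\lambda_i\bra i(\lambda_i+t\sigma)^{-1}\sigma^k\ket{f_l}
=\mu_l(1-p)\bra iz_k(x)\ket{f_l}.
\]
The $(k,i,l)$ term of \eqref{eq:res} becomes
\[
\int_0^1\frac{p\,\lambda_i|\bra iz_k(x)\ket{f_l}|^2}{C_1(1-p)+C_2p}\,dp .
\]
Summing over $k,i,l$ proves \eqref{eq:gainbound}.
\end{proof}

\subsection{Comparison of the two bounds}\label{sec:compare}
We first introduce coordinates, valid for all $d\ge2$. For a triple $(k,i,j)$, with $k\geq0$ and $i,j$ indexing the eigenbasis of $G$, put
\[
\bar\lambda=\frac{\lambda_i+\lambda_j}2,\qquad\delta=\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j},\qquad
g=\frac{\bra iG^k\ket j}{\bar\lambda},\qquad w(x)=\bra iw_k(x)\ket j,
\]
and write $\langle f\rangle_K=\sum_{k,i,j}\bar\lambda f$. The entries of $z_k(x)$ are $z(x)=g/(1+\delta x)-w(x)$. Define $\langle\cdot\rangle_B$, $\zeta$ and $s$ from $\sigma,\sigma^k$ on $B$ in the same way as $\langle\cdot\rangle_K$, $\delta$ and $g$ are defined from $G,G^k$. In the eigenbasis of $\sigma$, the entries of $w_k(x)$ are $s/(1+\zeta x)$. Let
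\[
q_K(x)=\Big\langle\frac{|g|^2}{1+\delta x}\Big\rangle_K=\Big\langle\frac{|g|^2}{1-\delta^2x^2}\Big\rangle_K,\qquad
q_B(x)=\Big\langle\frac{|s|^2}{1+\zeta x}\Big\rangle_B=\Big\langle\frac{|s|^2}{1-\zeta^2x^2}\Big\rangle_B .
\]
The second forms follow by exchanging $i$ and $j$.

\begin{lemma}\label{lem:id}
Let $\omega^{RK}>0$ and let $\omega^{RB}$ be PPT. Then:
\begin{enumerate}
\item[(i)] For operators $u_k$ on $B$, with entries $u$ taken in the respective eigenbases, $\langle|u|^2\rangle_K=\langle|u|^2\rangle_B$ and $\langle\delta|u|^2\rangle_K=\langle\zeta|u|^2\rangle_B$.
\item[(ii)] $\langle(1+\delta x)|z(x)|^2\rangle_K=q_K(x)-q_B(x)$.
\item[(iii)] $q_B(x)\le q_B(1)\le1$.
\item[(iv)] $\mc O(\beta)=\Ex\big[\frac2{1+|x|}\,q_K(x)\big]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The two sums over $K$ are $\frac12\sum_k[\tr(u_k^\dagger Gu_k)\pm\tr(u_kGu_k^\dagger)]$, and $\tr_{K_0}G=\sigma$.

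(ii) Expand the square, and use (i) and $\tr(G^kw_k(x))=\tr(\sigma^kw_k(x))$.

(iii) The first inequality is clear. By (F2), $\omega^{RB}\sigma^{-1}\omega^{RB}\le\omega^{RB}$. Hence
\[
q_B(1)=\sum_k\tr(\sigma^k\sigma^{-1}\sigma^k)=\tr(\omega^{RB}\sigma^{-1}\omega^{RB})\le1.
\]

(iv) The Schmidt decomposition $\ket\omega=\sum_i\sqrt{\lambda_i}\ket{e_i}\ket i$ gives $\bra iG^k\ket j=\sqrt{\lambda_i\lambda_j}\bra{e_j}X_k\ket{e_i}$. The substitution $\tau=\frac{1-|x|}{1+|x|}$ gives
\[
\Ex\frac2{(1+|x|)\,\bar\lambda(1+\delta x)}=\int_0^1\Big[\frac1{\lambda_i+\tau\lambda_j}+\frac1{\lambda_j+\tau\lambda_i}\Big]d\tau=\frac{J(\lambda_i,\lambda_j)}{\lambda_i\lambda_j}.
\]
Now compare with \eqref{eq:O}.
\end{proof}

\begin{prop}\label{prop:main}
If $d\ge3$ and $\omega^{RB}$ is PPT, then
\[
\mc O(\beta)\le2\ln2+2d\,\Gamma(\omega).
\]
\end{prop}
\begin{proof}
\emph{Step 1: a polynomial weight.} We claim that on $[-1,1]$,
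\begin{equation}\label{eq:W}
\frac{2d}{C_1(1-x)+C_2(1+x)}\ge a_0+a_1x+a_2x^2,\qquad
(a_0,a_1,a_2)=\begin{cases}\big(\frac{45}{34},\frac{135}{578},\frac{81}{2312}\big),&d=3,\\[2pt](1.36,\,0.36,\,0),&d\ge4.\end{cases}
\end{equation}
For $d=3$ the left side is $a_0/(1-\frac3{17}x)$. Expand it to first order, and bound the denominator of the quadratic remainder by $\frac{20}{17}$.

For $d\ge4$ put $a=C_1/d=1-d^{-2}$, $b=C_2/d$ and $p=\frac{1+x}2$. The ratio of the right side to the left side is
\[
(1+0.72p)\big(a-(a-b)p\big)\le a+\frac{(b-0.28a)_+^2}{2.88\,(a-b)}.
\]
Here $a-b=1-\frac1d-\frac2{d+2}\ge\frac5{12}$. Also $d(b-0.28a)=C_2-0.28C_1$ decreases for $d\ge4$ and equals $\frac{31}{30}$ at $d=4$. So the ratio is at most $a+d^{-2}=1$, which proves \eqref{eq:W}.

Put
\[
r(x)=a_0+(a_1+a_2)x^2,\qquad\varepsilon=\Ex r-2\ln2 .
\]
Then $\varepsilon>0.02676$ for $d=3$ and $\varepsilon>0.0937$ for $d\ge4$. Insert \eqref{eq:W} into \eqref{eq:gainbound}, where $\sum_k\tr(z_k^\dagger Gz_k)=\langle(1+\delta)|z|^2\rangle_K$. Symmetrize under $(x,i,j)\to(-x,j,i)$, which fixes $|z|$ and changes the sign of $\delta$. The weight of $|z|^2$ becomes
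\[
(a_0+a_2x^2)(1+\delta x)+a_1x(x+\delta)=r(x)(1+\delta x)+a_1\delta x(1-x^2).
\]
By Lemma~\ref{lem:id}(ii),
\begin{equation}\label{eq:step1}
2d\,\Gamma\ge\Ex\big[r\,(q_K-q_B)\big]+a_1\big\langle\Ex\,\delta x(1-x^2)|z(x)|^2\big\rangle_K .
\end{equation}

\emph{Step 2: separating $K$ from $B$.} Below, sums over $n$ run over the even integers $n\ge2$. Put
\[
\nu_n=\Ex\,x^n(1-x^2)=\frac2{(n+1)(n+3)},\qquad\nu(\delta)=\sum_n\nu_n\delta^n\in[0,\tfrac13].
\]
Expanding in powers of $\delta$ gives
\[
\Ex\frac{\delta x(1-x^2)}{1+\delta x}=-\nu(\delta),\qquad
\Ex\frac{\delta x(1-x^2)}{(1+\delta x)^2}=-\sum_nn\nu_n\delta^n,\qquad
\Ex\frac{\delta^2x^2(1-x^2)^2}{(1+\delta x)^2}=\sum_n\frac{4(n-1)}{n+5}\nu_n\delta^n .
\]
Write $w(x)=g-z(0)+u(x)$, where $u(x)=w(x)-w(0)$. Expanding $|z(x)|^2$, we get
\begin{align*}
\Ex\,\delta x(1-x^2)|z(x)|^2={}&|g|^2\sum_n(2-n)\nu_n\delta^n+\Ex\,x(1-x^2)\,\delta|w(x)|^2\\
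&-2\nu(\delta)\operatorname{Re}\big(\bar g\,z(0)\big)-2\,\Ex\frac{\delta x(1-x^2)}{1+\delta x}\operatorname{Re}\big(\bar g\,u(x)\big).
\end{align*}
After multiplication by $a_1$, the two cross terms are controlled by
\begin{align*}
2a_1\nu(\delta)|g||z(0)|&\le\varepsilon|z(0)|^2+\frac{a_1^2}{3\varepsilon}\nu(\delta)|g|^2,\\
2a_1\frac{|\delta x|(1-x^2)}{1+\delta x}|g||u(x)|&\le\frac34|u(x)|^2+\frac43a_1^2\,\frac{\delta^2x^2(1-x^2)^2}{(1+\delta x)^2}|g|^2 .
\end{align*}
The first line uses $\nu^2\le\nu/3$. Lemma~\ref{lem:id}(i) and (ii) evaluate the terms that are not multiples of $|g|^2$:
\begin{gather*}
\langle|z(0)|^2\rangle_K=\langle|g|^2\rangle_K-\langle|s|^2\rangle_B,\qquad
\Ex\langle|u(x)|^2\rangle_K=\Big\langle|s|^2\sum_n\frac{n-1}{n+1}\zeta^n\Big\rangle_B,\\
\Ex\,x(1-x^2)\langle\delta|w(x)|^2\rangle_K=-\Big\langle|s|^2\sum_nn\nu_n\zeta^n\Big\rangle_B .
\end{gather*}
Substituting into \eqref{eq:step1} and using $\Ex r-\varepsilon=2\ln2$, we obtain
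\begin{equation}\label{eq:step2}
2d\,\Gamma\ge\Big\langle|g|^2\Big(2\ln2+\sum_n\kappa_n\delta^n\Big)\Big\rangle_K-\Big\langle|s|^2\Big(2\ln2+\sum_n\kappa_n'\zeta^n\Big)\Big\rangle_B,
\end{equation}
where
\begin{align*}
\kappa_n&=\Ex[rx^n]+\nu_n\Big[a_1(2-n)-\frac{a_1^2}{3\varepsilon}-\frac{16a_1^2}3\,\frac{n-1}{n+5}\Big],\\
\kappa_n'&=\Ex[rx^n]+a_1n\nu_n+\frac34\,\frac{n-1}{n+1}.
\end{align*}

\emph{Step 3: the term on $B$.} For both choices of constants,
\[
\kappa_n'\le\frac{a_0}3+\frac{a_1+a_2}5+\frac{4a_1}{15}+\frac34<1.372<2\ln2 .
\]
The subtracted term in \eqref{eq:step2} is therefore at most $2\ln2\cdot q_B(1)\le2\ln2$.

\emph{Step 4: the term on $K$.} By Lemma~\ref{lem:id}(iv),
\[
\mc O(\beta)=\Big\langle|g|^2\Big(2\ln2+\sum_n\delta^n\int_0^1\frac{2x^n}{1+x}\,dx\Big)\Big\rangle_K .
\]
On $[0,1]$ we have $\frac2{1+x}\le1+\frac{1-x}2+\frac{(1-x)^2}2$. So the last integral is at most $\nu_n\big[\frac n2+\frac74+\frac3{4(n+2)}\big]$. Also $\Ex[rx^n]=\frac{\nu_n}2[a_0(n+3)+(a_1+a_2)(n+1)]$. Thus $\kappa_n$ is at least that integral provided
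\begin{equation}\label{eq:check}
\frac n2(a_0-a_1+a_2-1)+\frac{3a_0+5a_1+a_2}2-\frac74-\frac{a_1^2}{3\varepsilon}
\ \ge\ \frac3{4(n+2)}+\frac{16a_1^2}3\,\frac{n-1}{n+5}.
\end{equation}
For $d=3$, the left side exceeds $\frac n{16}+0.157$, and the right side is at most $\frac3{16}+0.291\cdot\frac{n-1}7<0.042n+0.146$. For $d\ge4$, the left side exceeds $0.728$, and the right side equals $0.6912-\frac{4.1472}{n+5}+\frac{0.75}{n+2}<0.6912$. So \eqref{eq:check} holds for all $n\ge2$.

The first term in \eqref{eq:step2} is therefore at least $\mc O(\beta)$. With Step 3, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
The channel $\mc N_d\otimes\mc M$ is blockwise PPT, so it has an optimal input that is block diagonal. This input has the form in Lemma~\ref{lem:remove}, and both states $\omega_y^{RB}$ are PPT. Proposition~\ref{prop:overlap} with $\alpha=1$ and Proposition~\ref{prop:main} give
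\[
J_*\le\ln2+d\sum_yp_y\Gamma(\omega_y).
\]
Since $\Ec\tr\rho_{y,c}=1$, the first term in \eqref{eq:remove} is at most $\mc Q^{(1)}(\mc M)\ln2$. Hence $\mc Q^{(1)}(\mc N_d\otimes\mc M)\le\frac1d+\mc Q^{(1)}(\mc M)$. Product inputs give the reverse inequality.

The class is closed under tensor products, so we may remove the copies of $\mc N_d$ one at a time. This gives $\mc Q^{(1)}(\mc N_d^{\otimes n}\otimes\mc M^{\otimes n})=\frac nd+\mc Q^{(1)}(\mc M^{\otimes n})$. Divide by $n$ and let $n\to\infty$.
\end{proof}

\section{Single-letter quantum capacity in every dimension}\label{sec:qubit}
\begin{theorem}\label{thm:capacity}
For all integers $d_1,\dots,d_n\ge2$,
\[
\mc Q^{(1)}(\mc N_{d_1}\otimes\dots\otimes\mc N_{d_n})=\sum_{i=1}^n\frac1{d_i}.
\]
In particular, $\mc Q(\mc N_d)=1/d$ for every $d\ge2$.
\end{theorem}
Theorem~\ref{thm:add} removes every factor with $d_i\ge3$, so only $\mc N_2^{\otimes n}$ remains. For $d=2$ the constant in Proposition~\ref{prop:gain} is about four percent too small for the preceding argument. We make up the difference by also tracking the information that the measurement reveals about the remaining key bits. Throughout this section $d=2$.

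\subsection{Two bounds on the overlap}
\begin{lemma}\label{lem:two}
Let $\omega^{RB}$ be separable, and define $e$ by $\mc O(\beta)=2\ln2\,(1+e)$. Then
\[
e\le3\Gamma(\omega)\qquad\text{and}\qquad e\le2\Gamma(\omega)+\tfrac16 .
\]
\end{lemma}
\begin{proof}
As before, assume $\omega^{RK}>0$. Put $e'=\Ex q_K-1$. The function $q_K$ increases with $|x|$, while $2/(1+|x|)$ decreases and has mean $2\ln2$. Chebyshev's integral inequality and Lemma~\ref{lem:id}(iv) give $e\le e'$.

We have $C_1=C_2=\frac32$. Symmetrizing \eqref{eq:gainbound} as in Step 1 above gives $\Gamma\ge\frac13\Ex(q_K-q_B)\ge e'/3$. This is the first bound.

For the second, write $\Gamma=\Ec D(G_c\|G)-\Ec D(\sigma_c\|\sigma)$. For a unit vector $\phi\in R$, the number $2|\braket{c}{\phi}|^2$ is uniform on $[0,2]$. Decompose $\omega^{RB}$ into pure product states and use the joint convexity of $D$ to get
\[
\Ec D(\sigma_c\|\sigma)\le\frac12\int_0^2v\ln v\,dv=\ln2-\frac12 .
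\]

Next, $G_c=G+Z$ with $Z=G^{2\ketbra c-\mb I}$ and $-G\le Z\le G$. The function $a\mapsto\tr[(Z-aG)_+]$ is convex, vanishes for $a\ge1$, and equals $\tr Z-a$ for $a\le-1$. Its second derivative is thus a probability measure $\vartheta_c$ on $[-1,1]$ with mean $\tr Z$, and
\[
\tr[(aG+bZ)_-]=\int(a+bv)_-\,d\vartheta_c(v)\qquad\text{for all real }a,b.
\]
Applying (F3) to operators and to numbers gives
\[
D(G+tZ\|G)=\int(1+tv)\ln(1+tv)\,d\vartheta_c(v),\qquad|t|\le1 .
\]
Differentiating twice at $t=0$ shows that
\[
\int v^2d\vartheta_c=\sum_{i,j}|\bra iZ\ket j|^2\,\frac{\ln\lambda_i-\ln\lambda_j}{\lambda_i-\lambda_j}
=\sum_{i,j}\Ex\frac{|\bra iZ\ket j|^2}{\bar\lambda(1+\delta x)}.
\]
Here $Z=\sqrt2\sum_{k=1}^3n_kG^k$, with $(n_1,n_2,n_3)$ uniform on the unit sphere. The $k=0$ part of $q_K$ equals $\frac12$. Hence $\Ec\int v^2d\vartheta_c=\frac23(\Ex q_K-\frac12)=\frac{1+2e'}3$.

The operators $Z$ and $-Z$ have the same distribution, so only the even part of $(1+v)\ln(1+v)$ contributes to $\Ec D(G_c\|G)$. On $[-1,1]$ this even part is at least $\frac{v^2}2+\frac{v^4}{12}+\frac{v^6}{30}\ge\frac34v^2-0.14$, as the tangent in the variable $v^2$ at $v^2=0.9$ shows. Therefore
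\[
\Gamma\ge\frac{1+2e'}4-0.14-\ln2+\frac12\ge\frac{e'}2-\frac1{12}.\qedhere
\]
\end{proof}

We return to the setting of Lemma~\ref{lem:remove}. Let $\tau_y(c)=\tr\rho_{y,c}$, which is positive almost everywhere and has mean one. Put
\[
\bar\Gamma=\sum_yp_y\Gamma(\omega_y),\qquad
\bar I=\sum_yp_y\Big[\eta(\sigma_y)-\Ec\,\tau_y(c)\,\eta\big(\sigma_{y,c}/\tau_y(c)\big)\Big],\qquad
\xi=\ln2-\eta(p_0)-\eta(p_1).
\]

\begin{prop}\label{prop:qubit}
If both states $\omega_y^{RB}$ are separable, then
\begin{align}
\tfrac12J_*&\le\tfrac12\ln2+\tfrac{11}{10}\bar\Gamma-\tfrac1{10}\xi,\label{eq:q1}\\
\tfrac12J_*&\le\tfrac12\ln2+\tfrac34(\bar\Gamma+\bar I)-\tfrac12\xi.\label{eq:q2}
\end{align}
\end{prop}
\begin{proof}
\emph{Proof of \eqref{eq:q1}.} By symmetry assume $v=p_0-p_1\ge0$. Put $L=\frac12\ln2$ and $\alpha=1+v/3$. With $e_y$ as in Lemma~\ref{lem:two}, Proposition~\ref{prop:overlap} gives
\[
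\tfrac12J_*\le L\big[\alpha^{-1}p_0(1+e_0)+\alpha p_1(1+e_1)\big].
\]
Nonnegative combinations of the two bounds in Lemma~\ref{lem:two} give
\[
be\le\tfrac{11}{10}\Gamma+\tfrac12\big(b-\tfrac{11}{30}\big)_+\qquad\text{for }0\le b\le\tfrac{11}{20}.
\]
Use this with $b=L/\alpha$ for $y=0$ and with $b=L\alpha$ for $y=1$. Since $\frac{11}{30}\ge\frac{19}{18}L$,
\[
\tfrac12J_*\le\tfrac{11}{10}\bar\Gamma+L\Big[\frac{p_0}\alpha+\alpha p_1+\frac{(1-v)(v-\frac16)_+}{12}\Big].
\]
Also $1-p_0/\alpha-\alpha p_1=\frac{v^2(5+v)}{6(3+v)}\ge\frac{v^2}4$. It thus suffices to show, for $0<v\le1$, that
\[
\frac{\xi}{10Lv^2}+\frac{(1-v)(v-\frac16)_+}{12v^2}\le\frac14 .
\]
The ratio $\xi/v^2=\sum_{m\ge1}\frac{v^{2m-2}}{2m(2m-1)}$ is increasing. It is below $0.54$ at $v=\frac35$ and equals $\ln2$ at $v=1$. The second summand has its maximum $\frac{25}{288}$ at $v=\frac27$ and decreases afterwards. So the sum is at most $0.156+0.087$ for $v\le\frac35$, and at most $0.2+0.041$ for $v\ge\frac35$.

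\emph{Proof of \eqref{eq:q2}.} Let $P\ge0$ act on a system $E'$, and let $Q=TT^\dagger\neq0$ act on $RE'$. Put $T_c=\sqrt2\bra cT$, $\tau(c)=\tr(T_cT_c^\dagger)/\tr Q$ and $\hat Q_c=T_cT_c^\dagger/\tau(c)$. Then $\tr\hat Q_c=\tr Q$. Since $T^\dagger(t+P)^{-1}T=\Ec T_c^\dagger(t+P)^{-1}T_c$, the concavity of $\ln\det$ gives
\[
\ln\frac{\det(t+\mb I^R\otimes P+Q)}{\det(t+\mb I^R\otimes P)}=\ln\det\big(\mb I+T^\dagger(t+P)^{-1}T\big)\ge\Ec\,\tau(c)\ln\frac{\det(t+P+\hat Q_c)}{\det(t+P)}.
\]
Integrate over $t$ using \eqref{eq:logdet}. The divergent terms cancel, and we obtain
\begin{equation}\label{eq:chain}
J(\mb I^R\otimes P,Q)\le\Ec\,\tau(c)J(P,\hat Q_c)+\chi(Q),\qquad\chi(Q)=\eta(Q)-\Ec\,\tau(c)\eta(\hat Q_c).
\end{equation}
Apply \eqref{eq:chain} first on $R$, with $Q=p_0\beta_0\otimes\mb I^{R'}$, and then on $R'$, with $Q=p_1\beta_1$. The concavity of entropy gives $J(P,Q)\le J(\tr P,\tr Q)$. Hence
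\[
J_*\le J(p_0,p_1)+2p_0\chi(\beta_0)+p_1\chi(\beta_1),
\]
which is trivially true if some $p_y$ vanishes. Average this with the bound obtained in the opposite order. Finally, $J(p_0,p_1)=\ln2-\xi$, and \eqref{eq:gain} gives $\sum_yp_y\chi(\beta_y)=\bar\Gamma+\bar I$.
\end{proof}

\subsection{The induction}
\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
Product inputs give the lower bound. For the upper bound it remains to consider $\mc N_2^{\otimes n}$ on inputs $\rho$ that are block diagonal in the key string $Y\in\{0,1\}^n$. With the Shannon entropy $H$ in nats, we prove the stronger statement
\begin{equation}\label{eq:ind}
I_c(\rho,\mc N_2^{\otimes n})\le\frac n2\ln2-\frac3{14}\big(n\ln2-H(Y)\big).
\end{equation}
This is trivial for $n=0$. For the induction step, write $Y=(Y_1,Y')$ and apply Lemma~\ref{lem:remove} with $\mc M=\mc N_2^{\otimes(n-1)}$.

On block-diagonal inputs, the output of $\mc M$ consists of the classical string $Y'$ and independent maximally mixed shields. So the states $\omega_y^{RB}$ are separable, and $\bar I=I(Y';c|Y_1)$. Adding $\frac57$ of \eqref{eq:q1} to $\frac27$ of \eqref{eq:q2} gives
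\[
\tfrac12J_*-\bar\Gamma\le\tfrac12\ln2+\tfrac3{14}(\bar I-\xi).
\]
The operators $\rho_{y,c}$ are again block diagonal, so the induction hypothesis gives
\[
\sum_yp_y\Ec I_c(\rho_{y,c},\mc M)\le\frac{n-1}2\ln2-\frac3{14}\Big((n-1)\ln2-H(Y'|Y_1)+\bar I\Big).
\]
Insert both bounds into \eqref{eq:remove}. The terms with $\bar I$ cancel, and $\xi=\ln2-H(Y_1)$. This proves \eqref{eq:ind}.
\end{proof}

\section{Applications}\label{sec:app}
\subsection{Application 1: Which zero-capacity channels amplify}
\begin{corollary}\label{cor:ppt}
For $d\ge3$ and every PPT channel $\mc M$, we have $\mc Q(\mc N_d\otimes\mc M)=1/d$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:add}, and recall that $\mc Q(\mc M)=0$ by the transposition bound.
\end{proof}
This includes the PPT channels of positive private capacity that appear in superactivation~\cite{SY}. In contrast, for the $d$-dimensional $50\%$ erasure channel, Wu and Wang~\cite[Section III]{WW} obtain
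\[
\mc Q(\mc N_d\otimes\mc E_{1/2,d})\ge1-\tfrac12h_2\big(\tfrac{d+1}{2d}\big)>\tfrac12,
\]
where $h_2$ is the binary entropy. So ``PPT'' cannot be replaced by ``anti-degradable'' in Theorem~\ref{thm:add}.

\subsection{Application 2: One-way distillable entanglement of the private bit}
\begin{corollary}\label{cor:distill}
For every $d\ge2$, $D_\to(\gamma_d)=1/d$. For $d\ge3$ and every PPT state $\varrho$, $D_\to(\gamma_d\otimes\varrho)=1/d$.
\end{corollary}
\begin{proof}
By Devetak and Winter~\cite{DW}, $D_\to$ is the regularized maximum of the average coherent information after an instrument of Alice with one Kraus operator per outcome. Suppose that a state arises by sending half of a pure state through a channel $\mc L$. Then every branch of such an instrument on $n$ copies is the output of $\mc L^{\otimes n}$ on a pure input. Hence $D_\to\le\mc Q(\mc L)$; see also~\cite[Proposition II.4]{ASW}.

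The state $\gamma_d$ arises in this way from $\mc N_d$. A PPT state $\varrho^{AB}$ arises from the PPT channel with Choi operator $(\varrho^A)^{-1/2}\varrho\,(\varrho^A)^{-1/2}$, defined on the support of $\varrho^A$. Theorem~\ref{thm:capacity} and Corollary~\ref{cor:ppt} give the upper bounds.

For the lower bound, both parties measure their shields in the standard basis, and Alice announces her outcome. By \eqref{eq:gamma}, the outcomes agree with probability $1/d$, and the key pair is then maximally entangled. Otherwise it is classically correlated and has zero coherent information. Bob knows which case occurred, so the hashing inequality~\cite{DW} gives the rate $1/d$.
\end{proof}

\subsection{Application 3: Spin alignment for uniform weights}
Let $\Pi_0(X)=X\otimes\mb I/d$ and $\Pi_1(X)=\mb I/d\otimes X$. For $y\in\{0,1\}^n$, put $\Pi_y=\bigotimes_i\Pi_{y_i}$.
\begin{corollary}
For all $d\ge2$ and $n\ge1$, every distribution $p$ on $\{0,1\}^n$, and all states $\rho_y$ on $(\mb C^d)^{\otimes n}$,
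\[
\eta\Big(\sum_yp_y\Pi_y(\rho_y)\Big)\ge n\ln d+H(p)-\frac nd\ln2 .
\]
For uniform $p$, the aligned choice $\rho_y=\ketbra0^{\otimes n}$ attains equality.
\end{corollary}
\begin{proof}
For the input $\sum_yp_y\ketbra y\otimes\rho_y$ to $\mc N_d^{\otimes n}$, the receiver has entropy $n\ln d+H(p)$, and the environment has the state on the left. Apply Theorem~\ref{thm:capacity}. The uniform aligned input is a product of optimal inputs.
\end{proof}
Thus, for every $n$, SAC holds on $2n$ spins when the fixed state is maximally mixed and the weights are uniform on the subsets that contain one spin from each of $n$ pairs.

\section{Conclusion and Outlook}
The swap private channel has quantum capacity $1/d$ for every $d\ge2$, and its Choi state has the same one-way distillable entanglement. For $d\ge3$, its capacity is also additive with that of every blockwise PPT channel. The main step is Proposition~\ref{prop:main}. It shows that if the shield shares only PPT correlations with the other outputs, then hiding the key better costs the other channel uses at least as much coherent information as it gains.

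\emph{Limitations and open questions}:
\begin{itemize}
\item We do not prove SAC for general weights. We also do not determine the capacities of the platypus channels, or of the channels in~\cite{ASW} with unequal blocks. These enter our results only as assisting channels.
\item For $d=2$ we prove additivity among the channels $\mc N_d$, but not with an arbitrary blockwise PPT channel.
\item Our converse concerns one-way protocols. It does not decide whether two-way communication can distill more than $1/d$ ebits per copy of $\gamma_d$.
\end{itemize}

\end{document}
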